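# Symmetric pullback geometry for non-symmetric data manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data analysis by pullback geometry presumes that the distances of a data manifold can be reproduced in a Riemannian symmetric space. This can be done exactly only if the manifold is locally symmetric. We show that this rigidity fails, in every dimension, as soon as an arbitrarily small distortion is allowed. Every point of a negatively curved 3-manifold has a fixed neighbourhood that embeds, for every $\varepsilon>0$, with distortion at most $1+\varepsilon$ into a space of positive definite matrices with the affine-invariant metric. The same holds in all dimensions under an open condition on the curvature tensor at the point. In large ambient dimension the embeddings extend to diffeomorphisms whose pullback geodesics and barycentres approximate those of the data. Conversely, an irreducible non-symmetric manifold cannot be approximated in products of Euclidean, spherical and hyperbolic spaces. If it has a positive sectional curvature, it cannot be approximated in any symmetric spaces.

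## 1 Introduction

High-dimensional data often lie near a low-dimensional manifold, and interpolation and averaging should then follow that manifold. Diepeveen [2] proposed to achieve this by pulling back the metric of a symmetric space through a learned diffeomorphism of the data space. The diffeomorphism is trained to reproduce the geodesic distances of the data, to send the data into a totally geodesic factor, and to be isometric at the data points. The claim that symmetric spaces are general enough for this is supported in [2] by empirical evidence, and the existence of suitable diffeomorphisms is left open [2, Section 5].

At first sight the outlook is poor. A distance-preserving map has totally geodesic image, and a totally geodesic submanifold of a symmetric space is locally symmetric. So an exact fit requires $\nabla R=0$, which no generic data manifold satisfies.

Learning, however, only needs a small error, and the symmetric space may be enlarged as the error decreases. This leaves two questions. *Which data manifolds can symmetric spaces reproduce to arbitrary accuracy?* And *which symmetric spaces are needed?*

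### 1.1 Related work

**Embedding into symmetric spaces.** Nash's theorem [13] preserves lengths of curves, but not distances. Finite trees embed in a rescaled hyperbolic plane with distortion arbitrarily close to one [17]. Products of constant curvature spaces [5] and symmetric spaces of higher rank [1, 9] have been compared experimentally as embedding targets. We have found no earlier example of an irreducible, non-symmetric manifold of dimension at least three that embeds in symmetric spaces with distortion arbitrarily close to one.

**Buildings and determinants.** Euclidean buildings arise as scaling limits of symmetric spaces [7]. Certain singular flat surfaces [8] and CAT(0) planar graphs [3] have been realised in the buildings of $\mathrm{SL}(3)$. These constructions are two-dimensional. We share with this literature the classical fact that the growth rates of generic minors are optimal assignment costs [4, 12].

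**Cosectional curvature.** Our curvature condition is due to Petrunin [16]. He used it, with the opposite sign, to approximate Riemannian manifolds by polyhedral spaces of nonnegative curvature.

### 1.2 Contributions

**Embedding of non-symmetric manifolds.** Suppose that a Riemannian manifold has negative cosectional curvature at a point. In dimension three this just means negative sectional curvature. Theorem 5.1 gives a ball $N$ around the point such that, for every $\varepsilon>0$, there is a smooth isometric embedding $u$ of $N$ into a space $\mathcal P$ of positive definite matrices with
$$(1-\varepsilon)\,d(x,y)\le d_{\mathcal P}(u(x),u(y))\le d(x,y)\qquad\text{for all }x,y\in N.$$
The ball does not depend on $\varepsilon$, and nothing is assumed about the derivatives of the curvature.

**Existence of suitable diffeomorphisms.** Theorem 5.2 extends $u$ to a diffeomorphism of the data space, after padding the data with zeros if necessary. The training loss of [2] then becomes arbitrarily small. Pullback geodesics and barycentres converge to the intrinsic ones in the Euclidean norm.

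**Limits of symmetric geometry.** Theorem 6.3 shows that these results need irreducible factors of higher rank and unbounded dimension, and that they have no analogue in positive curvature. In dimension three this decides the local problem at every point where the largest sectional curvature is nonzero (Corollary 6.4).

### 1.3 Outline

Section 2 fixes notation and explains the curvature condition. Section 3 turns signed measures on convex functions into matrix-valued maps, and Section 4 constructs the required measures. Section 5 deduces the existence theorems. Section 6 proves the converse results, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $(\mathcal N,g)$ be a smooth Riemannian manifold of dimension $k\ge2$, with distance $d$ and Hessian $\nabla^2$. The sign of its curvature tensor is chosen so that $R(v,w,v,w)$ is the sectional curvature for orthonormal $v,w$. A *ball* in $\mathcal N$ is a closed geodesic ball of radius smaller than the convexity radius. The letter $C$ denotes constants that may change from line to line.

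A subset $E$ of a ball is *approximable* in a class of spaces if, for every $\varepsilon>0$, some space $X$ of the class admits a map $u:E\to X$ with
$$(1-\varepsilon)\,d(x,y)\le d_X(u(x),u(y))\le d(x,y)\qquad(x,y\in E).\tag{1}$$

For $c>0$, let $\mathcal P_c(n)$ be the real positive definite $n\times n$ matrices with the metric $c\operatorname{tr}\big((H^{-1}dH)^2\big)$. This is a symmetric Hadamard manifold. Its distance is
$$d_{\mathcal P}(H,H')^2=c\sum_i(\log\lambda_i)^2,$$
where the $\lambda_i$ are the eigenvalues of $H^{-1}H'$.

We use the following facts about a Hadamard manifold $X$; see [19]. Geodesics satisfy
$$d_X(z,\gamma_t)^2\le(1-t)d_X(z,\gamma_0)^2+t\,d_X(z,\gamma_1)^2-t(1-t)d_X(\gamma_0,\gamma_1)^2.\tag{2}$$
A compactly supported probability measure $\nu$ has a unique barycentre $b$. It lies in every closed convex set carrying $\nu$, and it is a 1-Lipschitz function of $\nu$ for the Wasserstein distance $W_1$. It also satisfies
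$$d_X(z,b)^2\le\int\big(d_X(z,y)^2-d_X(b,y)^2\big)\,d\nu(y).\tag{3}$$

### 2.2 Cosectional curvature

Let $\mathrm{Sym}$ be the space of symmetric $k\times k$ matrices, and let $q$ be its dimension. For $S\in\mathrm{Sym}$ put $(S\wedge S)_{ijlm}=S_{il}S_{jm}-S_{im}S_{jl}$.

Let $\mathcal C$ be the convex cone generated by the tensors $-P\wedge P$, where $P$ is an orthogonal projection of rank two. These are the curvature tensors of $\mathbb H^2\times\mathbb R^{k-2}$ in all positions. By diagonalisation, $-P\wedge P\in\mathcal C$ for every $P\ge0$.

We say that $\mathcal N$ has *negative cosectional curvature* at $p$ if $R_p$ lies in the interior of $\mathcal C$ within the space of algebraic curvature tensors.

**Proposition 2.1.** *For $k\le3$, negative cosectional curvature is equivalent to negative sectional curvature. For $k=4$ it is equivalent to negative definiteness of the curvature operator. For every $k$ there is $\delta_k>0$ such that it holds whenever the sectional curvatures at $p$ lie in $[-1-\delta_k,-1]$.*

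*Proof.* As operators on $\Lambda^2\mathbb R^k$, the generators of $\mathcal C$ are $-\alpha\otimes\alpha$ with $\alpha$ decomposable. For $k\le3$ every bivector is decomposable, which gives the first claim.

Let $k=4$ and $R=-A^2$ with $A\ge0$. The Bianchi identity says that $A*A$ has trace zero, where $*$ is the Hodge star. So $A*A$ has zero diagonal in some orthonormal basis $(v_i)$. The bivectors $Av_i$ are then decomposable, and $R=-\sum Av_i\otimes Av_i$. Thus $\mathcal C$ consists of all negative semidefinite curvature tensors, which gives the second claim.

For any $k$ the generators span the space of curvature tensors, because sectional curvatures determine $R$. A nonzero linear functional that is nonnegative on $\mathcal C$ is therefore positive on their average. That average has constant negative curvature and is thus an interior point. ∎

## 3 Distances on $\mathcal P_c(n)$ from optimal transport

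A family of functions defines a map into the diagonal matrices, and this only produces Euclidean distances. We will restrict the diagonal quadratic forms to a generic subspace. Each linear constraint then acts as a function counted with negative multiplicity.

### 3.1 Matrices from signed families of functions

Let $N$ be a ball. Let $\mu_+,\mu_-$ be finite positive measures on a compact subset of $C(N)$, with $\mu_+$ of strictly larger mass. Put $\kappa(a,b)=\max_N(a-b)$. For $x,y\in N$ and $\sigma\in[0,\infty]$ define
$$\Psi_{x,y}(\sigma)=\min\Big\{\int\kappa\,d\Pi+\int\min\{a(x),\,a(y)+\sigma\}\,d\mu_0(a)\Big\}.\tag{4}$$
The minimum runs over measures $0\le\mu_0\le\mu_+$ and couplings $\Pi$ of $\mu_+-\mu_0$ with $\mu_-$. It is the optimal cost of transporting $\mu_+$ to the sum of $\mu_-$ and one extra atom. If $L$ bounds the oscillation of the functions involved, then $\Psi_{x,y}$ is constant on $[L,\infty]$. Set
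$$Q(x,y)=2\int_0^\infty\big(\Psi_{x,y}(\infty)-\Psi_{x,y}(\sigma)\big)\,d\sigma .$$

**Lemma 3.1.** *The function $Q(x,y)+Q(y,x)$ is a uniform limit of functions $d_{\mathcal P}(H(x),H(y))^2$, where $H:N\to\mathcal P_c(n)$ is continuous and $n,c$ vary.*

*Proof.* The costs in (4) form a bounded equicontinuous family on a compact space. Hence $\Psi$ depends continuously on $\mu_\pm$ in the weak topology, uniformly in $x,y,\sigma$. We may therefore assume that
$$\mu_+=\tau\sum_{j=1}^{m+n}\delta_{a_j},\qquad\mu_-=\tau\sum_{i=1}^m\delta_{b_i}.$$
Choose algebraically independent real numbers $z_{ij}$. For large $\lambda$ let
$$B_{ij}=z_{ij}\,e^{-\lambda\kappa(a_j,b_i)/2}.$$
For a set $J$ of $m$ columns, let $\kappa(J)$ be the least cost of matching $(a_j)_{j\in J}$ with $(b_i)$. The leading terms of the minor $\det B_J$ cannot cancel, so $(\det B_J)^2=e^{-\lambda\kappa(J)+O(1)}$ as $\lambda\to\infty$.

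Let the columns of $K$ form a basis of $\ker B$. By Plücker duality we can normalise the basis so that $|\det K_I|=|\det B_{I^c}|$ for every set $I$ of $n$ rows. Define
$$H(x)=K^\top\operatorname{diag}\big(e^{-\lambda a_j(x)}\big)K .$$
The Cauchy–Binet formula gives
$$\det\big(H(x)+e^{-\lambda\sigma}H(y)\big)=\sum_{|I|=n}(\det B_{I^c})^2\prod_{j\in I}\big(e^{-\lambda a_j(x)}+e^{-\lambda(a_j(y)+\sigma)}\big).$$
By Birkhoff's theorem, the minimum in (4) is attained by a matching. So this sum equals $\exp(-\lambda\Psi_{x,y}(\sigma)/\tau+O(1))$, uniformly in $x,y,\sigma$.

Write the eigenvalues of $H(x)^{-1}H(y)$ as $e^{\lambda s_i}$, and note that $|s_i|\le L$. The determinant above, divided by its value at $\sigma=\infty$, is $\prod_i(1+e^{\lambda(s_i-\sigma)})$. Hence
$$\tau\sum_i(s_i-\sigma)_+=\Psi_{x,y}(\infty)-\Psi_{x,y}(\sigma)+O(1/\lambda).$$
Integration over $[0,L]$ gives $\tau\sum_i(s_i)_+^2=Q(x,y)+O(1/\lambda)$. Exchanging $x$ and $y$ changes the signs of the $s_i$. Adding the two identities proves the lemma with $c=\tau/\lambda^2$. ∎

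### 3.2 Balanced families

Next we identify measures for which $Q(x,y)+Q(y,x)$ is nearly proportional to $d(x,y)^2$. Let $p$ be the centre of $N$, and write $\|f\|=|df(p)|$.

**Definition 3.2.** Let $\mathcal A,\mathcal B\subset C^2(N)$ consist of functions with $f(p)=0$ and $\|f\|>0$. Let $\mu_+$ and $\mu_-$ be positive Borel measures on $\mathcal A$ and $\mathcal B$, and put $\mu=\mu_+-\mu_-$. The pair is *balanced* if the following conditions hold.

- **(B1)** Every $f\in\mathcal A\cup\mathcal B$ satisfies $\frac12\|f\|\le|df|\le2\|f\|$ and $0<\nabla^2f\le C\|f\|g$ on $N$. Moreover $\mu_\pm\{t\le\|f\|\le2t\}\le Ct^{-2}$ for all $t>0$.
- **(B2)** If $a\in\mathcal A$, $b\in\mathcal B$ and $da(x)=db(x)$, then $a-b$ attains its maximum over $N$ at $x$.
- **(B3)** For all $x\in N$ and $\phi\in C_c(T_x^*N\setminus\{0\})$,
$$\int\phi(df(x))\,d\mu(f)=\int_{T^*_xN}\phi(\xi)|\xi|^{-k-2}d\xi,\qquad\int\phi(df(x))\,\nabla^2f(x)\,d\mu(f)=0 .$$

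By (B3), the functions with a given differential are affine on signed average. The exponent $-k-2$ gives every dyadic range of slopes the same energy, which makes the effect of truncation negligible.

**Proposition 3.3.** *Suppose that $N$ carries a balanced pair. Then for every $\delta>0$ there is a continuous map $u:N\to\mathcal P_c(n)$, for some $n$ and $c$, with $|d_{\mathcal P}(u(x),u(y))-d(x,y)|\le\delta$ for all $x,y\in N$.*

*Proof.* For large $T$, restrict $\mu_-$ to $\{1\le\|f\|\le T\}$ and $\mu_+$ to $\{\frac14\le\|f\|\le4T\}$. Call the results $\mu_\pm^T$, and put $\mu^T=\mu^T_+-\mu^T_-$. These measures satisfy the assumptions of Section 3.1, by (B1), (B3) and the Arzelà–Ascoli theorem. Let $\mathcal E$ be the set of $f$ with $\|f\|\in[\frac14,4]\cup[\frac T4,4T]$. By (B1),
$$\int_{\mathcal E}\|f\|^2\,d\mu_\pm\le C,\tag{5}$$
with $C$ independent of $T$.

Let $\gamma:[0,1]\to N$ be the geodesic from $x$ to $y\ne x$, and let $\ell$ be its length. Define
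$$\Phi_\sigma(f)=\min_{t\in[0,1]}\big(f(\gamma_t)+\sigma t\big).$$
The minimiser $t_f$ is unique by strict convexity. Give $f$ the label $\Lambda_\sigma(f)=(t_f,df(\gamma_{t_f}))$. Let $\lambda_\pm$ and $\lambda^T_\pm$ be the images of $\mu_\pm$ and $\mu^T_\pm$ under $\Lambda_\sigma$.

*Step 1: comparison of labels.* The event $t_f=0$ is the condition $df(\dot\gamma_0)+\sigma\ge0$, which only involves $df(x)$. Likewise $t_f=1$ is a condition on $df(y)$. The first identity in (B3) therefore gives $\lambda_+\ge\lambda_-$ over $t\in\{0,1\}$.

An interior minimiser satisfies $\sigma=-df(\dot\gamma_t)$, and $|d\sigma/dt|=\nabla^2f(\dot\gamma_t,\dot\gamma_t)$. Let $\psi(\sigma,t,\xi)$ be continuous with compact support in $\{0<t<1,\ \xi\ne0\}$. Changing variables and using the second identity in (B3), we get
$$\iint\psi(\sigma,\Lambda_\sigma f)\,d\mu\,d\sigma=\int_0^1\!\!\int\psi\big(-df(\dot\gamma_t),t,df(\gamma_t)\big)\nabla^2f(\dot\gamma_t,\dot\gamma_t)\,d\mu\,dt=0 .$$
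So for almost every $\sigma$ we have $\lambda_+=\lambda_-$ over $0<t<1$. Fix such a $\sigma>0$.

By (B1), $\lambda_-^T$ is carried by $\{\frac12\le|\xi|\le2T\}$, and on that set $\lambda_+^T=\lambda_+$. Hence $\lambda_+^T\ge\lambda_-^T$ everywhere. Equality holds on $\{0<t<1,\ 2\le|\xi|\le T/2\}$, where neither truncation has any effect.

*Step 2: the transport cost.* For all $a$ and $b$,
$$\kappa(a,b)\ge\Phi_\sigma(a)-\Phi_\sigma(b),\qquad\min\{a(x),a(y)+\sigma\}\ge\Phi_\sigma(a).$$
By (B2), the first inequality is an equality when $a$ and $b$ have the same label. The second is an equality when $t_a\in\{0,1\}$.

By Step 1 and disintegration over labels, we can couple $\mu_-^T$ with a part of $\mu_+^T$ so that coupled functions have equal labels. Almost every function in the remaining part $\mu_0$ either has $t_a\in\{0,1\}$ or belongs to $\mathcal E$. Consequently
$$0\le\Psi_{x,y}(\sigma)-\int\Phi_\sigma\,d\mu^T\le\int_{\mathcal E}\big(a(x)-\Phi_\sigma(a)\big)\,d\mu_+(a).\tag{6}$$
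Taking $\sigma$ large shows that $\Psi_{x,y}(\infty)=\int f(x)\,d\mu^T$.

*Step 3: integration in $\sigma$.* Convexity gives $f(x)-\Phi_\sigma(f)=\int_0^1(-df(\dot\gamma_t)-\sigma)_+\,dt$, so
$$2\int_0^\infty\big(f(x)-\Phi_\sigma(f)\big)\,d\sigma=\int_0^1\big(-df(\dot\gamma_t)\big)_+^2\,dt .$$
Integrate (6), add the same estimate for the reversed geodesic, and use (5). This yields
$$Q(x,y)+Q(y,x)=\int_0^1\!\!\int df(\dot\gamma_t)^2\,d\mu^T\,dt+O(\ell^2).$$
By (B3) and (5), the inner integral is
$$\int_{2\le|\xi|\le T/2}\xi(\dot\gamma_t)^2|\xi|^{-k-2}d\xi+O(\ell^2)=\frac{|S^{k-1}|}{k}\,\ell^2\log T+O(\ell^2).$$
All constants are independent of $x,y,T$. Divide by $|S^{k-1}|k^{-1}\log T$, take $T$ large and apply Lemma 3.1. ∎

## 4 Constructing balanced families

Throughout this section $\mathcal N$ has negative cosectional curvature at $p$. We first satisfy (B3) to low order at $p$ with quadratic functions. We then cancel the error by an infinitesimal variation, and finally realise that variation exactly.

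### 4.1 Quadratic functions

The curvature assumption enters only through the next lemma.

**Lemma 4.1.** *There are smooth compactly supported functions $\nu_\pm\ge0$ on $\mathrm{Sym}$ such that $0<S<S'$ for all $S\in\operatorname{supp}\nu_+$ and $S'\in\operatorname{supp}\nu_-$, and such that $\nu=\nu_+-\nu_-$ satisfies*
$$\int\nu\,dS=1,\qquad\int S\,\nu\,dS=0,\qquad k\int S\wedge S\ \nu\,dS=R_p .$$

*Proof.* The tensors $-P\wedge P$ with $P>0$ generate a dense convex subcone of $\mathcal C$, which therefore has the same interior. So we can write $R_p/k=-\sum_jc_j^0\,P_j\wedge P_j$ with $c_j^0>0$ and $P_j>0$. By first splitting off small multiples of a spanning family, we can arrange that the $P_j\wedge P_j$ span all curvature tensors.

For $c$ near $c^0$ and small $t>0$, let $A=t\sum c_jP_j$. The signed measure
$$\Big(1+t^2\sum c_j\Big)\delta_A-t^2\sum c_j\,\delta_{A+P_j/t}$$
has mass one and mean zero. It integrates $S\wedge S$ to $-\sum c_jP_j\wedge P_j-A\wedge A$.

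Convolve it with an even mollifier of width $t^2$. This preserves the mass and the mean, and adds $t^4$ times a fixed tensor to the last integral. By the implicit function theorem, there is $c(t)\to c^0$ for which that integral equals $R_p/k$. The ordering of the supports holds for small $t$. ∎

Put $M_{ij,lm}=\int S_{ij}S_{lm}\,\nu\,dS$, and sum over repeated indices from now on. Consider the metric $\tilde g_{il}=\delta_{il}+kM_{ij,lm}x_jx_m$ near $0\in\mathbb R^k$. Its Christoffel symbols of the first kind are $\Gamma_{ij,l}=kM_{ij,lm}x_m$, and its curvature at $0$ is $k\int S\wedge S\,\nu\,dS=R_p$. Thus $g$ and $\tilde g$ agree up to $O(|x|^3)$ in their respective normal coordinates. It follows that there are coordinates centred at $p$ in which
$$g_{ij}(0)=\delta_{ij},\qquad\Gamma^l_{ij}(x)=kM_{ij,lm}x_m+O(|x|^2).\tag{7}$$
We work in these coordinates with $|x|$ small. Write $\partial_i=\partial/\partial x_i$, $\partial^i=\partial/\partial\xi_i$ and $\Box=\partial_i\partial^i$.

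Say that a signed measure $\mu$ on functions has *density* $\rho(x,\xi)$ and *flux* $J_{ij}(x,\xi)$ if, for all $\phi\in C_c^\infty(\mathbb R^k\setminus\{0\})$,
$$\int\phi(df(x))\,d\mu=\int\phi\,\rho\,d\xi,\qquad\int\phi(df(x))\,\partial_i\partial_jf(x)\,d\mu=\int\phi\,J_{ij}\,d\xi .$$
Condition (B3) asks for the density and flux
$$\rho^*=(\det g)^{-1/2}(g^{ij}\xi_i\xi_j)^{-(k+2)/2},\qquad J^*_{ij}=\rho^*\,\Gamma^l_{ij}\xi_l .$$
Parallel transport preserves $\rho^*d\xi$, so this pair satisfies the continuity equation
$$\partial_i\rho+\partial^jJ_{ij}=0.\tag{8}$$

Our first approximation consists of the functions $f_{\eta,S}(x)=\eta\cdot x+\frac12Sx\cdot x$, with weight $\beta\,d\eta\,dS$, where
$$\beta=\beta_+-\beta_-,\qquad\beta_\pm(\eta,S)=|\eta|^{-k-2-q}\,\nu_\pm(S/|\eta|).$$
Its density and flux are
$$\rho^0=\int\beta(\xi-Sx,S)\,dS,\qquad J^0=\int S\,\beta(\xi-Sx,S)\,dS .$$
They also satisfy (8). By Lemma 4.1, $\rho^0(0,\xi)=|\xi|^{-k-2}$ and
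$$J^0_{ij}=-x_m\,\partial^l\big(M_{ij,lm}|\xi|^{-k}\big)+O(|x|^2)=kM_{ij,lm}x_m\xi_l|\xi|^{-k-2}+O(|x|^2).$$

The errors $e=\rho^*-\rho^0$ and $E=J^*-J^0$ are smooth for $\xi\neq0$. They are homogeneous in $\xi$ of degrees $-k-2$ and $-k-1$. By (7), and then by (8),
$$E=O(|x|^2),\qquad e=O(|x|^3).\tag{9}$$

### 4.2 Cancelling the error infinitesimally

Formally, adding $\chi(\cdot,\eta,S)/\beta_+$ to $f_{\eta,S}$ changes the density and flux to first order by the pair $(\dot\rho,\dot J)$ defined by
$$\begin{aligned}\int\phi\,\dot\rho\,d\xi&=\iint\partial^l\phi\;\partial_l\chi\,d\eta\,dS,\\ \int\phi\,\dot J_{ij}\,d\xi&=\iint\big(S_{ij}\,\partial^l\phi\;\partial_l\chi+\phi\;\partial_i\partial_j\chi\big)\,d\eta\,dS .\end{aligned}\tag{10}$$
On the right, $\phi$ and its derivatives are evaluated at $\eta+Sx$.

**Lemma 4.2.** *There is a function $\chi(x,\eta,S)$, smooth for small $x$ and $\eta\ne0$, for which $(\dot\rho,\dot J)=(e,E)$. It is $O(|x|^3)$ and homogeneous of degree $-k-1-q$ in $(\eta,S)$. It vanishes unless $S/|\eta|$ lies in a fixed compact subset of $\{\nu_+>0\}$.*

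*Proof.* We look for $\chi=X(x,\eta+Sx,S)$. With $L_i=\partial_i+S_{ij}\partial^j$, equation (10) becomes
$$\dot\rho=-\int\partial^lL_lX\,dS,\qquad\dot J_{ij}=\int\big(L_iL_jX-S_{ij}\,\partial^lL_lX\big)\,dS .$$
Suppose that $\int X\,dS=0$, and put $U_{ij}=\int S_{ij}X\,dS$ and $V_{ij,lm}=\int S_{ij}S_{lm}X\,dS$. Then
$$\begin{aligned}\dot\rho&=-\partial^l\partial^mU_{lm},\\ \dot J_{ij}&=\partial_i\partial^lU_{jl}+\partial_j\partial^lU_{il}-\Box U_{ij}+\partial^l\partial^m(V_{il,jm}-V_{ij,lm}).\end{aligned}\tag{11}$$
Every pair of this form satisfies (8).

The monomials of degree at most two in $S$ are linearly independent on any ball $O\Subset\{\nu_+>0\}$. So for $|\xi|=1$ we can choose $X(x,\xi,\cdot)\in C^\infty_c(O)$ with zero integral, linearly in terms of any prescribed $U\in\mathrm{Sym}$ and $V\in\mathrm{Sym}^2(\mathrm{Sym})$. We extend $X$ by homogeneity. On its support $|\eta|/|\xi|=1+O(|x|)$, which gives the support property.

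It remains to solve (11) with $U,V=O(|x|^3)$, homogeneous in $\xi$ of degrees $-k$ and $1-k$. We repeatedly use Euler's identity $\partial^l(\xi_lw)=(k+h)w$ for $w$ of degree $h$ in $\xi$.

*The density.* Let $U'_{ij}=-\frac12\xi_i\xi_je$. Euler's identity gives $\partial^l\partial^m(\xi_l\xi_me)=2e$, so $(U',0)$ produces $\dot\rho=e$. Subtract the corresponding $\dot J$ from $E$ and call the result $E'$. By (9) we have $U'=O(|x|^3)$ and $E'=O(|x|^2)$. By (8) we have $\partial^jE'_{ij}=0$.

*A potential for the flux.* Put
$$Y_{iljm}=\tfrac12\big(E'_{ij}\xi_l\xi_m+E'_{lm}\xi_i\xi_j-E'_{im}\xi_l\xi_j-E'_{lj}\xi_i\xi_m\big).$$
This tensor has the symmetries of a curvature tensor. Apply $\partial^l\partial^m$ to the four terms in the bracket. The second gives $2E'_{ij}$, because $E'$ is divergence free. The other three give zero by Euler's identity, because $E'$ has degree $-k-1$. Thus $\partial^l\partial^mY_{iljm}=E'_{ij}$.

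Write $Y=W+Y'$, where $W$ is the quadratic Taylor term in $x$ and $Y'=O(|x|^3)$.

*The remainder $Y'$.* Take $V_{ij,lm}=-\frac13(Y'_{iljm}+Y'_{imjl})$, which has the required symmetries. Then $(0,V)$ produces $\dot\rho=0$ and $\dot J_{ij}=\partial^l\partial^mY'_{iljm}$.

*The quadratic term $W$.* Let $s=x\cdot\xi$. Since $W$ has degree $2$ in $x$ and degree $1-k$ in $\xi$,
$$\Box\big(s^{h+1}\Box^hW\big)=(h+1)(3-h)\,s^h\Box^hW+s^{h+1}\Box^{h+1}W\qquad(h=0,1,2),$$
and $\Box^3W=0$. Therefore
$$Z=\tfrac13sW-\tfrac1{12}s^2\,\Box W+\tfrac1{36}s^3\,\Box^2W$$
satisfies $\Box Z=W$. The tensor $U''_{ij}=-\partial^l\partial^mZ_{iljm}$ is symmetric, cubic in $x$ and of degree $-k$ in $\xi$. It satisfies $\partial^jU''_{ij}=0$. So $(U'',0)$ produces $\dot\rho=0$ and $\dot J_{ij}=\partial^l\partial^mW_{iljm}$.

The pair $(U'+U'',V)$ is the required solution. ∎

### 4.3 Cancelling the error exactly

Simply adding $\chi/\beta_+$ to the functions would create new errors of second order. We avoid them by splitting $\chi$ into functions of one variable, each of which can be realised exactly by Moser's flow method [11].

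**Proposition 4.3.** *Some ball centred at $p$ carries a balanced pair.*

*Proof.* Let $\Omega=\{|x|\le r\}$ with $r$ small. The constants below do not depend on $r$.

*Step 1: splitting $\chi$.* Let $\zeta$ be a cutoff that equals one on $\{|y|\le1\}$ and is supported in $\{|y|\le2\}$. Expand $y\mapsto\zeta(y)\chi(ry,\eta,S)$ in a Fourier series on $[-\pi,\pi]^k$. By the smoothness, vanishing order, homogeneity and support of $\chi$, the coefficients satisfy
$$|c_\omega|+|\eta|\,|\partial_\eta c_\omega|\le Cr^3(1+|\omega|)^{-k-3}|\eta|\,\beta_+\qquad(\omega\in\mathbb Z^k).$$
For $\omega\ne0$ let $\theta_\omega=\omega/|\omega|$ and
$$\chi_\omega(t,\eta,S)=\operatorname{Re}\Big[c_\omega\big(e^{\mathrm i|\omega|t/r}-1-\mathrm i|\omega|t/r\big)\Big].$$
The 1-jet of $\chi$ at $x=0$ vanishes. Hence $\chi=\sum_{\omega\ne0}\chi_\omega(\theta_\omega\cdot x,\eta,S)$ on $\Omega$, with convergence in $C^2$ in $x$. Choose weights $w_\omega$ proportional to $|\omega|^{-k-1}$ with sum one. Then
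$$|\partial_t^2\chi_\omega|\le Cr\,|\eta|\,w_\omega\beta_+,\qquad|\partial_\eta\partial_t\chi_\omega|\le Cr^2\,w_\omega\beta_+ .\tag{12}$$

*Step 2: realising one term.* Fix $\omega$ and $S$. Write $\theta=\theta_\omega$, and let $\partial_\theta$ be the derivative in $\eta$ along $\theta$. For $|t|\le r$ define
$$m_t=w_\omega\beta_+-\partial_\theta\partial_t\chi_\omega,\qquad v_t=\partial_t^2\chi_\omega/m_t,$$
with $v_t=0$ off the support of $\chi_\omega$. By (12), $m_t\ge\frac12m_0$, where $m_0=w_\omega\beta_+$. So $v_t$ is smooth and compactly supported in $\eta$, and $|v_t|\le Cr|\eta|$.

By construction $\partial_tm_t+\partial_\theta(v_tm_t)=0$. Hence the flow $G_t$ of the vector field $v_t\theta$ pushes $m_0\,d\eta$ to $m_t\,d\eta$. Write $G_t(\eta)=\eta+h'(t)\theta$ with $h(0)=0$, and set
$$a(x)=a_{\omega,\eta,S}(x)=f_{\eta,S}(x)+h(\theta\cdot x).$$
With $t=\theta\cdot x$ we have
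$$da(x)=G_t(\eta)+Sx,\qquad\partial^2a(x)=S+v_t(G_t\eta)\,\theta\otimes\theta=S+O(r|\eta|).\tag{13}$$
Changing variables by $G_t$ gives the exact identities
$$\begin{aligned}\int\phi(da(x))\,m_0\,d\eta&=\int\phi(\eta+Sx)\,m_t\,d\eta,\\ \int\phi(da(x))\,\partial^2a(x)\,m_0\,d\eta&=\int\phi(\eta+Sx)\big(S\,m_t+\partial_t^2\chi_\omega\,\theta\otimes\theta\big)\,d\eta .\end{aligned}\tag{14}$$

*Step 3: the measures.* Let $\mu_+$ give the functions $a_{\omega,\eta,S}$ the weight $w_\omega\beta_+\,d\eta\,dS$. Let $\mu_-$ give the functions $f_{\eta,S}$ the weight $\beta_-\,d\eta\,dS$.

Integrate (14) in $S$, move $\partial_\theta$ onto $\phi$, sum over $\omega$ and compare with (10). This shows that $\mu_+-\mu_-$ has density $\rho^0+\dot\rho=\rho^*$ and flux $J^0+\dot J=J^*$ on $\Omega$. So (B3) holds.

By (13), every function $f$ in either family has $\|f\|=|\eta|$ and $|df|=(1+O(r))|\eta|$. Both its coordinate Hessian and its Riemannian Hessian have the form $|\eta|(\hat S+O(r))$, with $\hat S\in\operatorname{supp}\nu_\pm$. Together with the homogeneity of $\beta_\pm$, this gives (B1) for small $r$.

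Finally, suppose that $da=db$ at some point of $\Omega$. Then $\|a\|/\|b\|=1+O(r)$. The strict ordering of the compact supports in Lemma 4.1 makes $a-b$ concave in the coordinates, for small $r$. So its critical point is a maximum over $\Omega$, which gives (B2).

Restricting all functions to a ball centred at $p$ and contained in $\Omega$ finishes the proof. ∎

## 5 Embeddings and diffeomorphisms for data analysis

### 5.1 Embeddings of arbitrarily small distortion

Propositions 3.3 and 4.3 give maps with small additive error. Two averaging steps turn this into small distortion at all scales.

**Theorem 5.1 (Embedding into positive definite matrices).** *Let $(\mathcal N,g)$ have negative cosectional curvature at $p$. There is a ball $N$ centred at $p$ with the following property.*

*For every $\varepsilon>0$ there are $n$, $c$ and a smooth embedding $u:N\to\mathcal P_c(n)$ that induces the metric $g$ and satisfies (1) on all of $N$.*

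*Proof.* Take the ball of Proposition 4.3, with the coordinates used there, and let $N$ be the concentric ball of half the radius. Near $N$, translation by a small vector $z$ is $(1+C|z|)$-bi-Lipschitz for $d$. Let $\delta$ be small, and let $u_0$ be a map from Proposition 3.3 with additive error $\delta^2$.

*Step 1: the upper bound.* Let $\zeta_\delta$ be a mollifier of width $\delta$. Let $w(x)$ be the barycentre of the image of $\zeta_\delta(x-z)\,dz$ under $u_0$. The map $w$ is defined on a fixed neighbourhood of $N$. It is smooth by the implicit function theorem, and it is $C\delta$-close to $u_0$.

Let $\phi$ be a 1-Lipschitz function on the target, and put $F=\phi\circ u_0$. Then $F$ is within $\delta^2$ of the 1-Lipschitz function $\min_y(F(y)+d(\cdot,y))$. So $\zeta_\delta*F$ is $(1+C\delta)$-Lipschitz. By Kantorovich duality and the $W_1$-contraction property of barycentres, $w$ is $(1+C\delta)$-Lipschitz.

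*Step 2: the lower bound.* For distinct $x,y\in N$ put $v=y-x$ and $\Delta(z)=d_{\mathcal P}(w(x+z),w(y+z))$. Write $\langle\cdot\rangle$ for the average over $|z|\le\delta^{1/4}$. We claim that
$$\langle\Delta^2\rangle^{1/2}=\big(1+O(\delta^{1/4})\big)\,d(x,y).\tag{15}$$
The upper bound follows from Step 1. If $|v|\ge\delta^{1/2}$, the lower bound holds because $w$ has additive error $C\delta$.

If $|v|<\delta^{1/2}$, choose an integer $m$ with $\delta^{1/2}\le m|v|\le2\delta^{1/2}$. The triangle inequality gives
$$\sum_{i=0}^{m-1}\Delta(z+iv)\ge d(x+z,x+z+mv)-C\delta\ge(1-C\delta^{1/4})\,m\,d(x,y).$$
Since $\Delta\le C|v|$, shifting the averaging ball by $iv$ changes $\langle\Delta\rangle$ by at most $C\delta^{1/4}|v|$. Hence $\langle\Delta\rangle\ge(1-C\delta^{1/4})d(x,y)$, and (15) follows from Jensen's inequality.

The function $\Delta(z)^2$ is smooth in $(x,y,z)$ and vanishes to second order on $x=y$. So $\Delta(z)^2/|v|^2$ is Lipschitz in $z$, uniformly in $x$ and $y$. We can therefore replace the average in (15) by an average over finitely many points $z_1,\dots,z_s$. The block diagonal map
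$$u_1(x)=\operatorname{diag}\big(w(x+z_1),\dots,w(x+z_s)\big)$$
has distortion $1+O(\delta^{1/4})$. For small $\delta$ we can scale the target so that $u_1$ satisfies (1) and has Lipschitz constant less than one.

*Step 3: exact isometry.* The difference between $g$ and the metric induced by $u_1$ is now a Riemannian metric on $N$. By Nash's theorem [13] it is induced by a smooth map into a Euclidean space. Identify that space with the positive diagonal matrices and append the map as a further block. The resulting map $u$ induces $g$, so it is 1-Lipschitz. Its distances are at least those of $u_1$. ∎

### 5.2 Diffeomorphisms for proper data analysis

Now let the ball $N$ of Theorem 5.1 be a data manifold in $\mathbb R^D$, with $g$ induced by the Euclidean metric. The number $n$ depends only on $(N,g)$ and $\varepsilon$. So the dimension condition below can always be met by padding with zeros.

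**Theorem 5.2 (Existence of suitable diffeomorphisms).** *Let $\varepsilon\le\frac12$, and let $u:N\to X=\mathcal P_c(n)$ be as in Theorem 5.1. Suppose that $D>n(n+1)$.*

*Then there is a diffeomorphism $\varphi:\mathbb R^D\to X\times\mathbb R^{D-\dim X}$ with the following properties, where $C$ depends only on $(N,g)$.*

1. *On $N$ we have $\varphi=(u,0)$. At every point of $N$ the pullback metric is the Euclidean inner product of $\mathbb R^D$.*
2. *For $x,y\in N$, the pullback geodesic $\gamma^\varphi$ and the intrinsic geodesic $\gamma$ from $x$ to $y$ satisfy $\|\gamma^\varphi_t-\gamma_t\|_2\le C\varepsilon^{1/2}$ for all $t\in[0,1]$.*
3. *For every finite data set in $N$, the pullback barycentre and the intrinsic barycentre are at Euclidean distance at most $C\varepsilon^{1/8}$.*

*Proof.* The map $u^{-1}$ is 2-Lipschitz on $u(N)$. Extend its components in normal coordinates by McShane's formula, and project onto the ball. This gives a $C$-Lipschitz map $\Theta:X\to N\subset\mathbb R^D$ with $\Theta\circ u=\mathrm{id}$.

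The normal bundles of $u(N)$ in $X$ and of $N$ in $\mathbb R^D$ are trivial, since $N$ is a disc. Orthonormal frames and tubular neighbourhoods therefore give an embedding $\psi_0$ of a neighbourhood of $u(N)$ into $\mathbb R^D$. It extends $u^{-1}$ and has isometric differential along $u(N)$.

Let $K\subset X$ be a closed metric ball containing $u(N)$ in its interior. Patch $\psi_0$ with a smooth approximation of $\Theta$. Since $D>2\dim X$, the relative form of Whitney's embedding theorem [6] gives an embedding $\psi$ of a neighbourhood of $K$ that equals $\psi_0$ near $u(N)$ and is $\varepsilon$-close to $\Theta$.

An orthonormal normal frame extends $\psi$ to an embedding of a closed $D$-disc containing $K\times\{0\}$ in its interior. By the disc theorem [15], this extends to a diffeomorphism $X\times\mathbb R^{D-\dim X}\to\mathbb R^D$. Its inverse $\varphi$ satisfies property 1, and
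$$\|\varphi^{-1}(z,0)-x\|_2\le\varepsilon+C\,d_X(z,u(x))\qquad(z\in K,\ x\in N).\tag{16}$$

Let $\bar\gamma\subset K$ be the geodesic from $u(x)$ to $u(y)$. By (1) and (2),
$$d_X(\bar\gamma_t,u(\gamma_t))^2\le t(1-t)\big(1-(1-\varepsilon)^2\big)\,d(x,y)^2\le C\varepsilon .\tag{17}$$
Together with (16) this proves property 2.

Let $x^*$ be the intrinsic barycentre of the data $x^i$, and let $b\in K$ be the barycentre of the points $u(x^i)$. Put $F=d_X(b,u(\cdot))^2$, which is at most $(\operatorname{diam}N)^2$. Let $z$ minimise $F$ on $N$. Applying (2) and (17) to the geodesic from $z$ to $x$ gives
$$F(z)\le(1-t)F(z)+tF(x)-t(1-t)d(z,x)^2+C\varepsilon^{1/2}.$$
With $t=\varepsilon^{1/4}$ we get $F(x)\ge d(z,x)^2-C\varepsilon^{1/4}$. By (3) and the minimality of $x^*$,
$$d_X(b,u(x^*))^2\le\operatorname{mean}_i\big[d(x^*,x^i)^2-d(z,x^i)^2\big]+C\varepsilon^{1/4}\le C\varepsilon^{1/4}.$$
Now (16) proves property 3. ∎

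Consider the learning problem of [2, Section 5] for any data set in $N$, with the geodesic distances as targets. For this $\varphi$ the subspace term and the isometry term vanish, and the distance term is at most $\varepsilon^2(\operatorname{diam}N)^2$.

## 6 Limits of symmetric geometry

In this section $N$ is any ball. A sequence of maps $u_i:N\to X_i$ is *asymptotically isometric* if $d_{X_i}(u_i(x),u_i(y))\to d(x,y)$ for all $x,y$. If all finite subsets of $N$ are approximable in some class, such a sequence exists in that class: compose with nearest point maps onto finer and finer nets.

The first lemma is contained in work of Ohta [14] and Lytchak [10]. We include a short proof.

**Lemma 6.1.** *Suppose that the holonomy group of $N$ is transitive on the unit sphere. If $d_1,d_2$ are pseudometrics on $N$ with $d_1^2+d_2^2=d^2$, then both are constant multiples of $d$.*

*Proof.* The equality case of the triangle inequality in $\mathbb R^2$ shows that $d_1/d$ is constant on pairs of points of any one geodesic. So at interior points $F_x(v)=d_1(x,\exp_xtv)/t$ does not depend on small $t>0$. It is even, homogeneous and 1-Lipschitz in $v$.

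Let $y=\exp_x(hw)$ with $|w|=1$, let $P$ be parallel transport from $x$ to $y$, and put $\tau=h^{1/3}$. For bounded $v$,
$$\log_y\exp_x(\pm\tau v)=P(\pm\tau v-hw)+O(h\tau^2).$$
The triangle inequality for $d_1$ at the points $\exp_x(-\tau v)$, $y$, $\exp_x(\tau v)$ gives
$$F_x(v)\le\tfrac12F_y\big(P(v+h^{2/3}w)\big)+\tfrac12F_y\big(P(v-h^{2/3}w)\big)+O(h^{4/3}).$$
Integrate against a smooth compactly supported $\phi(v)\ge0$, and move the shifts onto $\phi$. This yields $\int\phi\,(F_x-F_y\circ P)\,dv\le O(h^{4/3})$. The same estimate holds with $x$ and $y$ exchanged.

It follows that $F$ is parallel along geodesics, and by approximation along all curves. Transitivity then makes $F$ a constant multiple of the norm. ∎

**Lemma 6.2.** *If $N$ has an asymptotically isometric sequence of maps into symmetric spaces with a common lower bound on sectional curvature, then $N$ is locally symmetric.*

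*Proof.* Let $\sigma$ be the local geodesic reflection at an interior point $x$, and let $s_i$ be the symmetry at $u_i(x)$. For $z\ne x$ near $x$, join $u_i(x)$ to $u_i(z)$ and to $u_i(\sigma z)$ by minimal geodesics. Since $d(z,\sigma z)=2d(x,z)$, Toponogov's theorem shows that their angle tends to $\pi$.

Reflect the first geodesic by $s_i$. The hinge form of the same theorem gives $d_{X_i}(s_iu_i(z),u_i(\sigma z))\to0$. As the $s_i$ are isometries, $\sigma$ preserves distances. ∎

**Theorem 6.3 (Rigidity).** *Let $N$ be a ball that has irreducible holonomy and is not locally symmetric.*

1. *Fix $m$. Consider products of any number of symmetric spaces, with any scales, in which each factor is nonnegatively curved, has rank one, or has dimension at most $m$. Some finite subset of $N$ is not approximable in this class.*
2. *If $N$ has a positive sectional curvature somewhere, then some finite subset of $N$ is not approximable in the class of all symmetric spaces.*

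*Proof.* By the Berger–Simons theorem [18], the holonomy of $N$ is transitive on the unit sphere. Every symmetric space is a product of a nonnegatively curved symmetric space and irreducible symmetric spaces of noncompact type [20, Section 8.3]. We decompose all targets in this way.

Suppose that $u_i:N\to\prod_jX_{ij}$ is asymptotically isometric, and take limits along a nonprincipal ultrafilter. For each $i$, split the factors into two groups in any way. By Lemma 6.1, each group induces in the limit a constant multiple of $d$.

For the second claim, separate the factors of noncompact type from the rest. If their multiple is positive, then $N$ inherits the CAT(0) four-point condition, which contradicts the positive sectional curvature. Otherwise the nonnegatively curved factors are asymptotically isometric by themselves, which contradicts Lemma 6.2.

For the first claim, fix a finite subset of $N$. For a pair $e$ of distinct points in it, let $\theta_{ij}(e)$ be the squared distance of their images in $X_{ij}$, divided by their squared distance in $N$. Fix one pair $e_0$. Grouping the factors by the sign of $\theta_{ij}(e)-\theta_{ij}(e_0)$ gives
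$$\sum_j|\theta_{ij}(e)-\theta_{ij}(e_0)|\to0,\qquad\text{while}\qquad\sum_j\theta_{ij}(e_0)\to1 .$$
Summing over $e$, we find indices $j(i)$ with $\theta_{ij(i)}(e)/\theta_{ij(i)}(e_0)\to1$ for all $e$. So every finite subset is approximable in single rescaled factors. Hence there is an asymptotically isometric sequence of maps into such factors $Y_i$.

By Lemma 6.2, the minimal sectional curvature of $Y_i$ tends to $-\infty$. After passing to a subsequence, either all $Y_i$ have rank one, or all are rescalings of one space of noncompact type. In the first case they are quarter-pinched, so their ultralimit is a tree. In the second case it is a Euclidean building [7, Section 5.2]. In both cases the ultralimit contains $N$ isometrically.

In a tree or a Euclidean building, two geodesics from one point initially span a flat, possibly degenerate, triangle [7, Section 4.1]. Thus $d(\exp_xtv,\exp_xtw)=t|v-w|$ for small $t$. But the coefficient of $t^4$ in the squared distance is $-\frac13R(v,w,v,w)$. So $N$ is flat, a contradiction. ∎

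**Corollary 6.4 (Dimension three).** *Let $p$ be a point of a Riemannian 3-manifold at which the largest sectional curvature $K$ is nonzero.*

*Then some ball centred at $p$ is approximable in symmetric spaces if and only if $K<0$ or the manifold is locally symmetric near $p$.*

*Proof.* If $K<0$, apply Proposition 2.1 and Theorem 5.1. A small ball in a locally symmetric manifold is isometric to a ball in a symmetric space.

Conversely, suppose that $K>0$ and that a ball centred at $p$ is approximable. If its holonomy is irreducible, it is locally symmetric by Theorem 6.3. Otherwise the manifold is, near $p$, the product of an interval and a positively curved surface. Theorem 6.3 applied to that surface shows that its curvature is constant near $p$. ∎

## 7 Conclusions

**Embedding of non-symmetric manifolds.** Symmetric spaces reproduce far more than symmetric geometry. A fixed neighbourhood of any point of negative cosectional curvature embeds into positive definite matrices with distortion arbitrarily close to one. The result is local: we do not know whether arbitrarily large balls in Hadamard 3-manifolds are approximable. We also do not treat the boundary of the cone $\mathcal C$, and we do not claim that $\mathcal C$ is optimal for $k\ge4$.

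**Existence of suitable diffeomorphisms.** For these data manifolds the existence question of [2] has a positive answer to any prescribed accuracy, once the ambient dimension is large enough. This is an existence statement. We give no efficient bound on the matrix size, and no bound on the Lipschitz constants of $\varphi$ away from the data.

**Limits of symmetric geometry.** On an irreducible non-symmetric manifold, products of Euclidean, spherical and hyperbolic spaces leave an error that no number of factors removes. Under negative cosectional curvature, positive definite matrices remove it on a fixed ball. If a positive sectional curvature is present, no symmetric space does.
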